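# Reclustering Motion

Claude

*Autonomous unpublished manuscript*

> "I want a clean cup," interrupted the Hatter: "let's all move one place on."
>
> *Alice's Adventures in Wonderland*, Lewis Carroll

**Abstract.** Har-Peled showed that points moving along polynomial trajectories of fixed degree $\mu$ have one partition into $k^{\mu+1}$ clusters that always stays within a constant factor of the optimal $k$-center radius. We determine how this number falls when $T$ partitions may be used in succession, each leaving out a small constant fraction of the points. On a finite set of times of spread $\Delta$, in Euclidean space of any dimension, the worst-case number of clusters is
$$k\prod_{j=1}^{\mu}\Bigl(1+\frac{k}{T^j}\Bigr),$$
up to a factor $O((k\Delta)^\varepsilon)$. The same holds on a bounded interval of continuous time, with $\Delta$ replaced by the spread of the motion.

The outliers are necessary. If every point must be clustered, the bound fails by a power of $k$, even for linear motion on a line.

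## 1. Introduction

A clustering of moving points can be kept accurate either by changing it often or by using extra clusters. This paper studies the rate of exchange between the two.

*Kinetic Clustering.* Let $P$ be a set of $n$ points in $\mathbb R^d$ whose coordinates are polynomials in $t$ of degree at most $\mu$. Let $r_{\rm opt}(t)$ be the least radius of $k$ balls covering $P$ at time $t$. Kinetic data structures [BGH] repair a solution as the points move. They are known for covering by balls of fixed radius [GGH⁺] and for $k$-center with a prescribed fraction of outliers [FM]. Their bounds on the number of events grow with $n$.

*Static Clustering.* Har-Peled [H] asked for a tradeoff between the cost of maintenance and the number of clusters, and settled one extreme. With no maintenance, $k^{\mu+1}$ clusters are necessary and sufficient for radius $O(r_{\rm opt}(t))$ at all times. We are not aware of a sharp tradeoff beyond this extreme.

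When the optimal radius is zero at the times of interest, the question concerns incidences between points and curves. There the bound of Sharir and Zahl [SZ] saves a factor of about $T^{(3\mu-1)/2}$ over $k^{\mu+1}$ in its leading term; see [Cut] for recent progress on parabolas. Such bounds count exact coincidences. They do not apply to clusters whose radius is positive and varies with time.

*Our Results.* We divide time into $T$ phases and use a static clustering in each. Put
$$F_\mu(k,T)=k\prod_{j=1}^{\mu}\bigl(1+k/T^j\bigr).$$
Our main result, in Section 4, is that $O((k\Delta)^\varepsilon F_\mu(k,T))$ clusters of radius $O(r_{\rm opt}(t))$ can cover all but $\gamma n$ points in every phase. Here $\mu$, $\varepsilon>0$ and $\gamma>0$ are constants, and time ranges over a finite set of spread $\Delta$, such as $\{0,1,\dots,\Delta\}$. The bound does not depend on $n$, on $d$, or on the coefficients of the motion. It extends to a bounded time interval when $\Delta$ is the ratio of the largest diameter of $P$ to the smallest optimal radius. Section 2 shows that $\Omega(F_\mu(k,T))$ clusters can be necessary.

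Ignoring the factor $(k\Delta)^\varepsilon$, the product of the numbers of clusters and phases is therefore $k^2$ for linear motion and $T\le k$. For higher degrees, the first phases save a factor of $T^{\mu(\mu+1)/2}$. For any positive integer $j$, using $k^{1/j}$ phases brings the number of clusters down to $k^{(j+1)/2}$, whatever the fixed degree.

The proof rests on a theorem about lenses, in Section 3. Suppose that in each of $T$ time intervals many trajectories have an approximate contact of order $j$ with another trajectory. Then a typical contact is so thin that only about a $T^{-j}$ fraction of any prescribed set of centers lies near it.

In Section 5 we show that the main result is false for $\gamma=0$. There are linear motions on a line, observed at times of polynomial spread, for which $k$ phases need $k^{1+c_0}$ clusters to cover every point, where $c_0>0$ is an absolute constant. By the main result, $O(k^{1+\varepsilon})$ clusters cover 99% of the points.

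## 2. Schedules

Throughout, $\mu\ge1$ is fixed, and implied constants may depend on it. Different points may share a trajectory. The *spread* of a finite set $\Theta\subset\mathbb R$ with at least two elements is its diameter divided by its smallest gap.

**Definition 2.1.** A *$(c,m,T)$-schedule* on a set of times $\Theta$ divides $\Theta$ into at most $T$ runs of consecutive times, called *phases*. For each phase it specifies at most $m$ disjoint subsets of $P$, called *clusters*. At every time $t$ of the phase, each cluster must fit in a ball of radius $c\,r_{\rm opt}(t)$. The schedule is *$\gamma$-good* if in every phase at most $\gamma n$ points belong to no cluster.

The lower bound uses the standard polynomial version of Elekes's grid [E].

**Theorem 2.2.** *For all $k$ and $T$ there is a motion of degree at most $\mu$ on the line such that, for any $c$, every $\frac12$-good $(c,m,T)$-schedule on $\{1,\dots,(\mu+1)T\}$ has $m=\Omega(F_\mu(k,T))$.*

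*Proof.* Let $H=(\mu+1)T$. Take all polynomials $\sum_{j=0}^\mu a_jt^j$ with integer coefficients $0\le a_j<k/((\mu+1)H^j)$. There are $n=\Omega(F_\mu(k,T))$ of them. At the given times their values are integers in $[0,k)$, so $r_{\rm opt}=0$. Some phase contains $\mu+1$ times. Distinct polynomials cannot agree at all of these, so the clusters of that phase are singletons, and $m\ge n/2$. □

## 3. Lenses Are Thin

For a polynomial $f$ with values in $\mathbb R^d$, write
$$\|f\|_I=\max_{t\in I}\|f(t)\|,\qquad f_i(t)=\frac{f^{(i)}(t)}{i!},\qquad |f|_{t,\rho}=\max_{0\le i\le\mu}\|f_i(t)\|\rho^i .$$
For $t\in I$, the norms $\|f\|_I$ and $|f|_{t,|I|}$ agree within a constant factor. Taylor's formula gives
$$|f|_{t',\rho}=O\bigl((1+|t-t'|/\rho)^\mu\bigr)\,|f|_{t,\rho}.\tag{1}$$

**Definition 3.1.** Let $1\le j\le\mu$. Moving points $p,q$ form a *$j$-lens* over an interval $I$ if $f=p-q$ satisfies
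$$\|f\|_I\le2\lambda,\qquad\text{where }\lambda=|I|^j\,\|f^{(j)}\|_I>0 .$$
We call $\lambda$ the *width* of the lens.

Two distinct trajectories that meet $j$ times in $I$ form a $j$-lens. In general, the trajectories of a lens need not meet.

**Theorem 3.2.** *Fix $1\le j\le\mu$ and $\varepsilon>0$, and let $N$ be sufficiently large. Let $n,k\le N$, and let $I_1,\dots,I_T\subseteq[0,1]$ be disjoint closed intervals of length at least $1/N$. For each $h$, suppose we are given a time $t_h\in I_h$, a set of at most $k$ marks in $\mathbb R^d$, and a matching on $P$ made of ordered pairs.*

*Suppose every pair $(p,q)$ of the $h$th matching forms a $j$-lens over $I_h$, and more than $N^\varepsilon k/T^j$ marks of the $h$th set lie within four times its width of $p(t_h)$. Then the matchings have fewer than $nT/\log N$ pairs in total.*

For $j=1$ the reason is that two trajectories cross only a bounded number of times. For higher orders we subtract two lenses with a common endpoint, which lowers the order by one on a short range of scales. Differentiating with respect to the scale then recovers the full exponent.

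The subtraction resembles the squeezing arguments for higher convexity [HRR]. Describing a set by a Lipschitz function of scale is a standard device; see [KS]. Approximate tangencies of higher order were studied, by other methods, by Zahl [Z].

**Lemma 3.3.** *Let $h\neq0$ be a real polynomial of degree at most $\mu$, and let $K\ge1$. The times at which $|h(t)|\le K\max_{i\ge1}|h_i(t)|\rho^i$ are covered by $\mu$ intervals of length $O(K\rho)$.*

*Proof.* If every complex root is farther than $2^\mu K\rho$ from $t$, then factoring $h$ gives $|h_i(t)|\rho^i\le\binom\mu i(2^\mu K)^{-i}|h(t)|<|h(t)|/K$ for $i\ge1$. □

*Uniform Sets of Links.* We argue along a sequence of configurations with $N\to\infty$, passing to subsequences freely. Write $x\lessapprox y$ for $x\le N^{o(1)}y$, and $x\approx y$ if also $y\lessapprox x$. These estimates are uniform over the objects in a configuration. Exponents such as $u,v,a,b$ stay fixed as $N\to\infty$.

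We use the following *regularization*. Given a finite set $E$ and countably many functions from $E$ to $[-\infty,\infty]$, there is a subset of size $\gtrapprox|E|$ on which each function converges uniformly to a constant, possibly infinite. To see this, identify $[-\infty,\infty]$ with a compact interval and cut it into $J=\lfloor\log\log N\rfloor$ equal parts. The first $J$ functions divide $E$ into at most $J^J=N^{o(1)}$ classes. Keep the largest class and take a diagonal subsequence.

For now let $d=1$. Let $\Theta\subset[0,1]$ be finite, with a multiset of at most $k$ marks for each $t\in\Theta$. A *link* is a triple $(p,q,t)\in P\times P\times\Theta$. Its *endpoints* are $p$ and $q$, and its *difference* is $f=p-q$.

**Definition 3.4.** A set $E$ of links is *uniform to depth $u_0$* if the following hold for all its links, with the same $\tau$, $w_i$ and $G$.

- **(U1)** $|E|\gtrapprox n|\Theta|$, and a link is determined by $(p,t)$.
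- **(U2)** For $u\ge0$, the number of times of $\Theta$ within $N^{-u}$ of $t$ is $\approx|\Theta|N^{-\tau(u)}$.
- **(U3)** $-\log_N|f_i(t)|\to w_i\in(-\infty,\infty]$ for $0\le i\le\mu$, and some $w_i$ is finite. We put $V(u)=\min_i(w_i+iu)$.
- **(U4)** For rational $v<V(u_0)$, the number of marks of time $t$ within $N^{-v}$ of $p(t)$ is $\approx kN^{-G(v)}$, with $G(v)$ finite.
- **(U5)** For $0\le u\le u_0$, the number of links with a given endpoint, and with time in a given interval of length $N^{-u}$, is $\lessapprox|\Theta|N^{-\tau(u)}$.

The function $V$ is concave with integer slopes, and $|f|_{t,N^{-u}}\approx N^{-V(u)}$. We extend $G$ to a nonnegative nondecreasing function on $(-\infty,V(u_0))$.

By (U1), the links use $\gtrapprox|\Theta|$ distinct times. By (U2), the least number of intervals of length $N^{-u}$ covering these times is therefore $\approx N^{\tau(u)}$. Hence $\tau$ is nondecreasing and 1-Lipschitz, with $\tau(0)=0$. This argument also shows that (U2) for rational $u$ implies (U2) for all $u$.

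**Lemma 3.5.** *If $E$ is uniform to depth $u_0$, then $G'(V(u))\ge\tau'(u)$ for almost every $u\in(0,u_0)$ with $V'(u)\ge1$.*

*Proof.* We use induction on the slope $i=V'(u)$, for all uniform sets at once. Let $a<b$ lie in an open subinterval of $(0,u_0)$ on which $V'=i$. Assume that $\tau'(a)$ and $G'(V(a))$ exist, as they do for almost every $a$.

Cut $[0,1]$ into intervals $W$ of length $N^{-a}$. Only $\lessapprox N^{\tau(a)}$ of them contain the time of a link, and we ignore the others. The *$W$-coordinates* of a polynomial $h$ are the $\mu+1$ numbers $h_l(t_W)N^{-la}$, where $t_W$ is the left end of $W$. By (1), the difference of a link with time in $W$ has $W$-coordinates of size $\lessapprox N^{-V(a)}$.

*The case $i=1$.* Choose rationals $v<V(a)$ and $v'\in(V(b),V(u_0))$, and put $\kappa=N^{G(v')-G(v)}$. For each $W$, partition $P$ into cells by a randomly shifted grid in $W$-coordinates. We can choose its side to be $\approx N^{-V(a)}$, and large enough that each link with time in $W$ has both endpoints in one cell with probability at least $1/2$. Fix shifts for which half of the links have this property. Let $e(\Lambda,t)$ count the links of time $t\in W$ inside a cell $\Lambda$ of $W$.

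Fix $\Lambda$ and $t$, and consider the positions $p(t)$ of the first endpoints of these links. Their $N^{-v'}$-neighborhoods all lie in the $N^{-v}$-neighborhood of any one of them. By (U4), only $\lessapprox\kappa$ of the small neighborhoods can be pairwise disjoint. So the positions fall into $\lessapprox\kappa$ groups of diameter at most $4N^{-v'}$.

A *collision* is an ordered pair of links $(p,q,t),(g,\cdot,t)$ in the same group, possibly equal. Give it weight $1/|\Lambda|$. By Cauchy–Schwarz, applied twice, the total weight is
$$\gtrapprox\sum_{\Lambda,t}\frac{e(\Lambda,t)^2}{\kappa|\Lambda|}\ \ge\ \frac{(|E|/2)^2}{\kappa\, n|\Theta|}\ \gtrapprox\ \frac{n|\Theta|}{\kappa}.$$

Since $V'(b)=1$, every link has $|f(t)|\lessapprox|f_1(t)|N^{-b}\approx N^{-V(b)}$. In a collision, one of the two choices $x\in\{p,q\}$ makes $h=g-x$ satisfy $|h_1(t)|\ge|f_1(t)|/2$. For this choice, $|h(t)|\lessapprox|h_1(t)|N^{-b}$.

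Given $g,x\in\Lambda$, Lemma 3.3 confines $t$ to $\lessapprox1$ intervals of length $N^{-b}$. By (U5) there are $\lessapprox|\Theta|N^{-\tau(b)}$ choices for the first link, and $(g,t)$ determines the second. The total weight is thus
$$\lessapprox\sum_W\sum_\Lambda|\Lambda|\,|\Theta|N^{-\tau(b)}\ \lessapprox\ n|\Theta|N^{\tau(a)-\tau(b)}.$$
Comparing the two bounds gives $G(v')-G(v)\ge\tau(b)-\tau(a)$. Now let $b\to a$, with $v=V(a)-o(b-a)$ and $v'=V(b)+o(b-a)$.

*The case $i\ge2$.* We may assume $s=\tau'(a)>0$. Put $\eta=b-a$ and $\xi=s\eta/(2\mu+2)$. Take $\eta$ so small that $\tau(b)-\tau(a)>(\mu+1)\xi$.

Group the links by their second endpoint $q$, their interval $W$, and the grid cube of side $N^{-V(a)-\xi}$ containing the $W$-coordinates of their difference. There are $\lessapprox nN^{\tau(a)+(\mu+1)\xi}$ groups. So half of the links lie in groups of size $\gtrapprox|\Theta|N^{-\tau(a)-(\mu+1)\xi}$. By (U5), an interval of length $N^{-b}$ contains the times of only an $o(1)$ fraction of such a group.

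Sort each of these groups by time, and pair its first half with its second half in order. This gives $\Omega(|E|)$ disjoint pairs of links $(p,q,t)$, $(p^*,q,t^*)$ with $N^{-b}\le|t-t^*|\le N^{-a}$. Call their differences $f$ and $f^*$. From each pair form the new link $(p,p^*,t)$, whose difference is $\tilde f=f-f^*$.

Regularize the new links so that $|t-t^*|\approx N^{-u^*}$ for some $u^*\in[a,b]$, and so that $-\log_N|\tilde f_l(t)|\to\tilde w_l$ for all $l$. Put $\tilde V(u)=\min_l(\tilde w_l+lu)$. By (1) and the choice of the cubes,
$$\tilde V(u^*)\ge V(u^*),\qquad \tilde V(a)\ge V(a)+\xi.\tag{2}$$
Next, consider the identity
$$\tilde f_{i-1}(t)=f_{i-1}(t)-\sum_{l\ge i-1}\binom l{i-1}f^*_l(t^*)\,(t-t^*)^{l-i+1}.$$
Multiply it by $N^{-(i-1)u^*}$. The term $l=i$ then has size $\approx N^{-V(u^*)}$. Every other term is smaller by a fixed power of $N$, because $w_l+lu^*>V(u^*)$ for $l\ne i$. Together with (2), this gives
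$$\tilde V(u^*)=\tilde w_{i-1}+(i-1)u^*=V(u^*).$$

All slopes of $\tilde V$ to the left of $u^*$ are therefore at least $i-1$. By (2), $\tilde V$ increases on $[a,u^*]$ by at most $i(u^*-a)-\xi$. As it is concave with integer slopes, we get $u^*-a\ge\xi$ and $\tilde V'=i-1$ on $(u^*-\xi,u^*)$.

The new links are uniform to depth $u^*$, with the same $\tau$ and $G$. Indeed, (U3) was just arranged, and (U1), (U2) and (U4) are inherited from $(p,q,t)$. So is (U5) for first endpoints. For second endpoints, (U5) holds because the new link is determined by $(p^*,q,t^*)$ and $|t-t^*|\lessapprox N^{-u^*}$.

Integrate the induction hypothesis over $(u^*-\xi,u^*)$. Since $G$ is monotone and $\tau$ is Lipschitz,
$$G(V(u^*))-G\bigl(V(u^*)-(i-1)\xi\bigr)\ \ge\ (i-1)\bigl(\tau(u^*)-\tau(u^*-\xi)\bigr).$$
The arguments of $G$ and $\tau$ here are within $O(\eta)$ of $V(a)$ and $a$, respectively. As $\eta\to0$, the left side is $(i-1)\xi\,G'(V(a))+o(\eta)$ and the right side is $(i-1)\xi s+o(\eta)$. The ratio $\xi/\eta$ is a positive constant, so $G'(V(a))\ge s$. □

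*Proof of Theorem 3.2.* Suppose there are counterexamples with $N\to\infty$. Put $\ell=N^\varepsilon k/T^j$. Since $\ell<k$, we have $N^{\varepsilon/\mu}\le T\le N$. Regard each matched pair as a link with time $t_h$. We extract a uniform set in three steps.

*Projecting to a line.* Take inner products with a standard Gaussian vector. With probability $1-o(1)$, none of the $O(N^3)$ vectors $f_i(t_h)$ and $p(t_h)-y$, for $y$ a mark, grows by more than a factor of $\log N$. For each link, the longest of the vectors $f_i(t_h)|I_h|^i$ with $i\ge j$ keeps a tenth of its length with probability at least $0.9$. Fix a projection for which the first event holds and the second holds for half of the links, and keep those links.

Next keep only the intervals with lengths in one range $[\rho,2\rho)$, where $\rho\ge1/N$. For a suitable $\rho$ this loses a factor of $O(\log N)$ in the number of links. Let $\Theta$ be the set of their times, and pass to a subsequence with $\rho\approx N^{-u_0}$. Then $|\Theta|\approx T$, and an interval of length $\rho$ contains $O(1)$ times of $\Theta$. There remain $\gtrapprox n|\Theta|$ links. Each satisfies
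$$|f|_{t,\rho}\approx\max_{i\ge j}|f_i(t)|\rho^i,\tag{3}$$
and has more than $\ell$ marks at distance $\lessapprox|f|_{t,\rho}$ from $p(t)$.

*Choosing one length.* Measure distances between polynomials by $|\cdot|_{0,1}$. A link has *scale* $s\in\mathbb Z$ if $2^s\le|f|_{0,1}<2^{s+1}$. Call $x\in P$ *active* at $s$ if the ball of radius $2^{s+3}$ about $x$ contains at least twice as many points of $P$ as the ball of radius $2^sN^{-\mu-1}$. Each point is active at $O(\log^2N)$ scales.

If two inactive points are within $2^{s+2}$ of each other, their small balls meet. Otherwise each small ball would contain more points than the other. So every link has an endpoint $x$ that is active at its scale $s$. Moreover, all inactive partners of $x$ at scale $s$ are within $2^{s+1}N^{-\mu-1}$ of one another.

Let $h$ be the difference between $x$ and one such partner. Links of scale $s$ have $|f|_{t,\rho}=\Omega(2^sN^{-\mu})$. By (3), the time of any link of scale $s$ from $x$ to an inactive partner therefore satisfies $|h(t)|\lessapprox\max_{i\ge1}|h_i(t)|\rho^i$. Lemma 3.3 leaves $\lessapprox1$ such times, each with at most one link at $x$. Thus only $\lessapprox n$ links have an inactive endpoint. This is negligible, as $T\ge N^{\varepsilon/\mu}$, and we discard them.

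Let $P_s$ be the set of points active at $s$. Since $\sum_s|P_s|\lessapprox n$, some scale with $P_s\neq\emptyset$ has $\gtrapprox|P_s||\Theta|$ links. Keep these, replace $P$ by $P_s$ and $n$ by $|P_s|$, and divide all positions and marks by $2^s$.

*Regularizing.* Regularize the normalized logarithms of the quantities in (U2), (U3) and (U4), for all rational $u$ and $v$. Conditions (U1)–(U3) then hold. Condition (U5) follows from (U2), because the links of each time form a matching. Also $N^{\tau(u_0)}\approx T$.

For $v<V(u_0)$, more than $\ell$ marks, and so at least one, lie within $N^{-v}$ of $p(t)$. Hence (U4) holds, with
$$0\le G(v)\le j\,\tau(u_0)-\varepsilon .$$
By (3) and concavity, $V'\ge j$ almost everywhere on $(0,u_0)$. Lemma 3.5 now gives
$$\sup_{v<V(u_0)}G(v)\ \ge\ \int_0^{u_0}G'(V(u))\,V'(u)\,du\ \ge\ j\,\tau(u_0),$$
a contradiction. □

## 4. A Reclustering Algorithm

Let $\Theta$ have spread at most $\Delta$. Rescale time so that $\Theta\subset[0,1]$, with gaps at least $1/\Delta$. At each $t\in\Theta$ run the algorithm of Gonzalez [G]. It assigns every point to one of at most $k$ centers, at distance at most $r(t)\le2r_{\rm opt}(t)$. If $r(t)=0$, replace it by a positive number so small that $6^{\mu+1}r(t)$ is less than every nonzero distance between points at time $t$.

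A *window* $J$ is a run of consecutive times. Let $I$ be its convex hull, and let $\mu'=\min(\mu,|J|-1)$. Its *nodes* $t_0,\dots,t_{\mu'}$ are chosen in order, with $t_i$ maximizing
$$|\omega_i(t)|/r(t)\ \text{ over } t\in J,\qquad\text{where }\omega_i(t)=\prod_{l<i}(t-t_l).$$
These are the weighted Leja points of approximation theory [ST]. Put $A_i=2\cdot6^i$.

**Lemma 4.1.** *Let $f=p-q$, and suppose $\|f(t_i)\|\le A_ir(t_i)$ for all $i<j$.*

(i) *If $j=\mu'+1$, then $\|f(t)\|\le3\cdot6^\mu r(t)$ for all $t\in J$.*

(ii) *If $1\le j\le\mu'$ and $\|f(t_j)\|\ge A_jr(t_j)/2$, then $p,q$ form a $j$-lens over $I$.*

*Proof.* Let $\alpha_i=f[t_0,\dots,t_i]$ be the divided differences, so that $f=\sum_{i\le\mu'}\alpha_i\omega_i$ on $J$. Put $b_i=\|\alpha_i\omega_i(t_i)\|/r(t_i)$. By the choice of nodes, $\|\alpha_i\omega_i(t)\|\le b_ir(t)$ on $J$. For $i<j$, evaluating at $t_i$ gives $b_i\le A_i+\sum_{l<i}b_l$. By induction, $\sum_{i<j}b_i\le A_j/4$. This proves (i).

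In case (ii), we obtain
$$\|\alpha_j\omega_j(t_j)\|\ \ge\ A_jr(t_j)/4\ \ge\ \sum_{i<j}\|\alpha_i\omega_i(t_j)\|.$$
Thus $\alpha_j\ne0$. Since $|\omega_j(t_j)|\le|\omega_i(t_j)|\,|I|^{j-i}$, it also follows that $\sum_{i<j}\|\alpha_i\||I|^i\le\|\alpha_j\||I|^j$. For $t\in I$,
$$f(t)=\sum_{i<j}\alpha_i\omega_i(t)+f[t_0,\dots,t_{j-1},t]\,\omega_j(t).$$
Every divided difference of order $j$ on $I$ has norm at most $\|f^{(j)}\|_I$. Hence $\|f\|_I\le2|I|^j\|f^{(j)}\|_I$. □

*Sampling.* The *type* of a point in a window is the list of its centers at the nodes. A window has at most $k^{\mu+1}$ types, and there are at most $(\Delta+1)^2$ windows. Draw a sample $S$ from $P$, with repetition, of size $O(\gamma^{-2}k^{2\mu+2}\log(2k\Delta))$. By Hoeffding's inequality, with probability at least $1/2$ it estimates the frequency of every type in every window to within $\gamma/(2k^{\mu+1})$. Repeat until it does.

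Let $N$ be the maximum of $|S|$, $k$, $\Delta$ and a large constant depending on $\mu,\varepsilon,\gamma$. Then $N=O((k\Delta)^{2\mu+3})$. Put
$$T'=\lceil T/(2\mu)\rceil,\qquad \ell_j=N^\varepsilon k/(T')^{j}.$$

*Clustering a Window.* Partition $S$ into at most $k$ classes according to the centers at time $t_0$. Then perform the following round for $j=1,\dots,\mu'$.

1. For each point $p$, let $R(p)$ be the least $R\ge A_jr(t_j)$ such that more than $\ell_j$ centers of time $t_j$ lie within distance $R$ of $p(t_j)$. If there is no such $R$, put $R(p)=\infty$.
2. Take a maximal matching among the ordered pairs $(p,q)$ in a common class with $\|p(t_j)-q(t_j)\|\ge R(p)/2$. Delete the matched points.
3. Keep a class whole if it contains a point with $R(p)=A_jr(t_j)$. Split every other class according to the centers at time $t_j$.

The window *succeeds* if each of its matchings has fewer than $|S|/\log N$ pairs.

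**Lemma 4.2.** *In round $j$, each class is replaced by at most $\max(1,\ell_j)$ classes, of diameter at most $A_jr(t_j)$ at time $t_j$. Each matched pair $(p,q)$ forms a $j$-lens over $I$, with more than $\ell_j$ centers within four times its width of $p(t_j)$.*

*Proof.* Let $p$ survive step 2. By maximality, the rest of its class is within $R(p)/2$ of it at time $t_j$. This bounds the diameter of a class kept whole.

A class that is split has parts of diameter at most $2r(t_j)$. If $R(p)=\infty$, there are at most $\ell_j$ centers altogether. Otherwise the centers used by the class lie within $\max\bigl(A_jr(t_j),\,R(p)/2+r(t_j)\bigr)<R(p)$ of $p(t_j)$. By the definition of $R(p)$, there are at most $\ell_j$ of them.

The diameter bounds at the earlier nodes show that a matched pair satisfies the hypotheses of Lemma 4.1(ii). If its width is $\lambda$, then $R(p)\le2\|p-q\|_I\le4\lambda$. □

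**Theorem 4.3.** *Fix $\mu\ge1$ and $\varepsilon,\gamma>0$. Let $P$ be a set of points in $\mathbb R^d$ with motion of degree at most $\mu$, and let $\Theta$ be a finite set of times of spread at most $\Delta$. For all $k,T\ge1$ there is a $\gamma$-good $(2\cdot6^{\mu+1},m,T)$-schedule on $\Theta$ with*
$$m=O\Bigl((k\Delta)^\varepsilon\,k\prod_{j=1}^\mu\bigl(1+k/T^j\bigr)\Bigr).$$
*The implied constant depends only on $\mu,\varepsilon,\gamma$. The schedule can be computed in expected polynomial time on a real RAM.*

*Proof.* Start a window at the first unused time. A window of one time has no rounds, so it succeeds. Extend it one time at a time, until the next extension fails or $\Theta$ ends. Make this successful window a phase, and repeat.

Suppose more than $T$ phases result. Each of the first $T$ phases, together with the next time, is a failing window. Every other one of these gives $\lceil T/2\rceil$ failing windows with disjoint hulls of length at least $1/N$. Some $T'$ of them fail in the same round $j$. By Lemma 4.2, their matchings contradict Theorem 3.2, applied to $S$ with the centers as marks. So there are at most $T$ phases.

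In a phase, at most $2\mu|S|/\log N\le\gamma|S|/2$ sample points are deleted. Assign each point of $P$ to the class of a surviving sample point of the same type, if there is one. The types with no survivor have total frequency at most $\gamma/2$ in $S$, and hence at most $\gamma$ in $P$.

Lemma 4.1(i) applies to two points of the same type, and also to two survivors in the same class. So throughout the phase, each cluster lies within $6^{\mu+1}r(t)$ of a fixed survivor. This is at most $2\cdot6^{\mu+1}r_{\rm opt}(t)$ when $r_{\rm opt}(t)>0$. When $r_{\rm opt}(t)=0$, the choice of $r(t)$ forces the cluster to have radius zero.

Finally, the number of clusters is at most $k\prod_j\max(1,\ell_j)=O(N^{\mu\varepsilon}F_\mu(k,T))$. Replacing $\varepsilon$ by $\varepsilon/(\mu(2\mu+3))$ gives the stated bound. Each step takes polynomial time. □

**Corollary 4.4.** *Fix $\mu,\varepsilon,\gamma$ as above, and suppose that*
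$$\Phi=\max_{t\in[0,1]}\operatorname{diam}P[t]\Big/\min_{t\in[0,1]}r_{\rm opt}(t)$$
*is finite. Then there is a $\gamma$-good $(O(1),m,T)$-schedule on all of $[0,1]$ with $m=O((k\Phi)^\varepsilon F_\mu(k,T))$. Conversely, for every constant $c\ge1$ there are motions with $\Phi=O(k^2)$ for which every $\frac12$-good $(c,m,T)$-schedule has $m=\Omega(F_\mu(k,T))$.*

*Proof.* Apply Theorem 4.3 to the multiples of $1/\Delta$, where $\Delta=\lceil\mu^2\Phi\rceil$. At each time use the clusters of the nearest multiple. Radii are invariant under translation, so measure all positions relative to one point of $P$. By Markov's inequality for polynomials, speeds are then at most $2\mu^2\max_t\operatorname{diam}P[t]$. Rounding the time therefore changes any cluster radius, and the optimal radius, by at most $\min_tr_{\rm opt}(t)$.

For the converse, use the motion of Theorem 2.2 on $[0,H]$, with time rescaled. Replace each point by $k+1$ copies with offsets $0,\delta,\dots,k\delta$, where $\delta=1/(4ck)$. Then $r_{\rm opt}\ge\delta/2$ always, and $c\,r_{\rm opt}\le1/8$ at the original times. In a phase containing $\mu+1$ of those times, no cluster contains copies of two different points. □

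## 5. Covering All the Points Costs More

Without outliers, a different small subset of $P$ can be difficult in each period of time. We construct many subsets, each spread out near one time of its own and compressed near the times of all the others.

The one-dimensional ingredient is a digit construction of the kind used for the arithmetic Kakeya problem; see [GR]. We amplify its gain over the embeddings of a number field. This idea comes from the recent counterexamples to the unit distance and sum-product conjectures; see [S] and [BSSZ].

*Lattices.* There is a constant $D\ge1$ for which totally real number fields of arbitrarily large degree $e$ have discriminant at most $D^{2e}$ [GS], [M]. The real embeddings identify the ring of integers $\mathcal O$ with a lattice in $\mathbb R^e$ of covolume at most $D^e$, with coordinatewise multiplication. When an element is used as a real number, we mean its first coordinate. Let $\mathcal O(Z)$ be the set of elements whose coordinates all lie in $[-Z,Z]$. We need two facts.

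- The product of the coordinates of a nonzero element is a nonzero integer. So a half-open unit cube contains at most one element. Also, for $Z\ge1$, a nonzero element of $\mathcal O(Z)$ has absolute value at least $Z^{-e}$.
- By averaging, a set of positive volume $v$ in $\mathbb R^e$ has a translate containing at least $v/D^e$ elements. Subtracting one of them, we may assume the translate contains $0$. The same holds for $\mathcal O^2\subset\mathbb R^{2e}$, with $D^{2e}$ in place of $D^e$.

In particular, $(Z/D)^e\le|\mathcal O(Z)|\le(3Z)^e$ for integers $Z\ge1$. Fix integers
$$B\ge14D^3,\qquad Q\ge(28BD^2)^2,\qquad R\ge(15BQ^2)^2,$$
with $B$ dividing $R$. Put $U=R^{Q-1}$ and $X=U^2$. None of these depends on $e$.

**Lemma 5.1.** *There are distinct $s_1,\dots,s_L\in\mathcal O(X)$, with $(\sqrt Q/(2D))^e\le L\le Q^e$, and sets $\mathcal F_1,\dots,\mathcal F_L\subseteq\mathcal O(X)^2$ with the following properties.*

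(i) *$|\mathcal F_i|\ge(X/D^2)^e$, and the pairs $(a,a')\in\mathcal F_i$ have distinct first entries.*

(ii) *For $l\ne i$, the expression $a+a'(s_l-s_i)$ takes at most $(5QX/\sqrt R)^e$ values on $\mathcal F_i$.*

*Proof.* Consider the union of the cubes $Ub+[0,1)^e$, over all words $b\in\{1,\dots,Q\}^e$. Some translate of it contains $0$ and at least $(Q/D)^e$ elements of $\mathcal O$, at most one per word. At most $(2\sqrt Q)^e$ words differ from a given word in fewer than $e/2$ places. So we can greedily choose the required number of elements $s_i$ whose words $b^i$ differ pairwise in at least $e/2$ places. Each coordinate of $s_l-s_i$ is within $1$ of the corresponding coordinate of $U(b^l-b^i)$.

For a symbol $b\in\{1,\dots,Q\}$, label the $Q-1$ base-$R$ digits of an integer $0\le z<U$ by the symbols $b'\ne b$. Write $z=\sum_{b'\ne b}z_{b'}$, where $z_{b'}$ is the digit labeled $b'$ times its place value. Put
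$$\psi_b(z)=\sum_{b'\ne b}\frac{z_{b'}}{b-b'}.$$
Then $|\psi_b(z)|\le U$. For $b'\ne b$, the number $z+(b'-b)\psi_b(z)$ does not depend on the digit labeled $b'$. It therefore takes at most $U/R$ values.

The set
$$Y_i=\Bigl\{(y,y'):\ y\in[0,X)^e,\quad 0\le y'_\sigma-\psi_{b^i_\sigma}(\lfloor y_\sigma/U\rfloor)<1\ \text{ for all }\sigma\Bigr\}$$
has volume $X^e$. Let $\mathcal F_i$ consist of the points of $\mathcal O^2$ in a translate containing $0$ and at least $(X/D^2)^e$ such points. Their coordinates are at most $X$ in absolute value. Given $a$, the entry $a'$ lies in a half-open unit cube. This proves (i).

For (ii), fix a coordinate $\sigma$. Write $b=b^i_\sigma$, $b'=b^l_\sigma$ and $z=\lfloor y_\sigma/U\rfloor$. Up to a constant coming from the translation, this coordinate of $a+a'(s_l-s_i)$ lies within $U+U+QU\le2QU$ of
$$U\bigl(z+(b'-b)\psi_b(z)\bigr).$$
Its values are thus covered by $5QX$ half-open unit intervals, and by $5QX/R$ of them if $b\ne b'$. The second case occurs in at least $e/2$ coordinates. Multiplying these counts proves (ii). □

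**Theorem 5.2.** *There is a constant $c_0>0$ such that the following holds for infinitely many $k$. There are a set of linearly moving points on the line and a set of times of spread at most $k^6$ for which every $0$-good $(k,m,k)$-schedule has $m\ge k^{1+c_0}$.*

*Proof.* Let $e$ be large, $k=(7X)^e$ and $x=k^{-4}$. Let $P=\bigcup_iP_i$ and $\Theta=\bigcup_l\Theta_l$, where
$$P_i=\bigl\{a+(a'+\beta/x)(t-s_i):\ (a,a')\in\mathcal F_i,\ \beta\in\mathcal O(B)\bigr\},$$
$$\Theta_l=\bigl\{s_l+x\vartheta:\ \vartheta\in\mathcal O(X/B)\bigr\}.$$
The $s_l$ are at least $(2X)^{-e}\ge1/k$ apart, so the sets $\Theta_l$ do not interleave. The set $\Theta$ has bounded diameter and gaps at least $x/k$. Its spread is therefore at most $k^6$.

At time $s_l+x\vartheta$, a point of $P_i$ has position
$$\bigl[a+a'(s_l-s_i)\bigr]+\beta\bigl((s_l-s_i)/x+\vartheta\bigr)+xa'\vartheta .$$
The last term is at most $xX^2$ in absolute value. Omit it, and count the remaining values.

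- For $i=l$ the value is $a+\beta\vartheta\in\mathcal O(2X)$, so there are at most $(6X)^e$ values.
- All $i\ne l$ together give at most $Q^e(3B)^e(5QX/\sqrt R)^e\le X^e$ values.

The total is at most $k$. Hence $r_{\rm opt}\le xX^2$ on $\Theta$.

We have $|\Theta|\ge\bigl(\sqrt Q\,X/(2BD^2)\bigr)^e\ge2^ek\ge3k$. So one of the $k$ phases contains three consecutive times. Each $\Theta_l$ has at least two elements, so two of these times belong to the same $\Theta_l$.

Take two points of $P_l$, with parameters $(a,\beta)\ne(a^*,\beta^*)$. The element $(a-a^*)+(\beta-\beta^*)\vartheta\in\mathcal O(4X)$ vanishes for at most one $\vartheta$. At one of our two times, the points are therefore at distance at least
$$1/k-2xX^2>2k\cdot xX^2\ge2k\,r_{\rm opt}.$$
They cannot share a cluster. Since every point must be covered,
$$m\ge|P_l|\ge(XB/D^3)^e\ge2^ek=k^{1+c_0},\qquad c_0=\frac{\log2}{\log(7X)}.\qquad\square$$

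For these inputs and any fixed $\gamma>0$, Theorem 4.3 gives a $\gamma$-good $(O(1),O(k^{1+\varepsilon}),k)$-schedule.

## 6. Conclusions

For polynomial spread and a fixed positive fraction of outliers, at most one half, Theorems 2.2 and 4.3 determine the exponent of the tradeoff between clusters and phases for every fixed degree of motion. Theorem 5.2 shows that the tradeoff for complete clusterings is different. Its exponent remains open, even for linear motion on a line.

We do not know whether the factor $\Delta^\varepsilon$ can be removed. Our proof uses the spread, in particular, to make $\tau$ Lipschitz. Because it passes to a limit, it also gives no explicit dependence of the constant on $\varepsilon$.

## References

[BGH] J. Basch, L. J. Guibas, and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 31:1–28, 1999.

[BSSZ] T. F. Bloom, W. Sawin, C. Schildkraut, and D. Zhelezov. The sum-product conjecture is false for real numbers. arXiv:2605.28781, 2026.

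[Cut] Cutting circles and parabolas into fewer pseudosegments. arXiv:2612.08300, 2026.

[E] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*. Bolyai Society, Budapest, 2002.

[FM] S. A. Friedler and D. M. Mount. Approximation algorithm for the kinetic robust $K$-center problem. *Comput. Geom.*, 43:572–586, 2010.

[G] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[GGH⁺] J. Gao, L. J. Guibas, J. Hershberger, L. Zhang, and A. Zhu. Discrete mobile centers. *Discrete Comput. Geom.*, 30:45–63, 2003.

[GR] B. Green and I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.*, 78, 2019.

[GS] E. S. Golod and I. R. Shafarevich. On the class field tower. *Izv. Akad. Nauk SSSR Ser. Mat.*, 28:261–272, 1964.

[H] S. Har-Peled. Clustering motion. *Discrete Comput. Geom.*, 31:545–565, 2004.

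[HRR] B. Hanson, O. Roche-Newton, and M. Rudnev. Higher convexity and iterated sum sets. *Combinatorica*, 42, 2022.

[KS] T. Keleti and P. Shmerkin. New bounds on the dimensions of planar distance sets. *Geom. Funct. Anal.*, 29, 2019.

[M] J. Martinet. Tours de corps de classes et estimations de discriminants. *Invent. Math.*, 44:65–73, 1978.

[S] W. Sawin. An explicit lower bound for the unit distance problem. arXiv:2605.20579, 2026.

[ST] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer-Verlag, Berlin, 1997.

[SZ] M. Sharir and J. Zahl. Cutting algebraic curves into pseudo-segments and applications. *J. Combin. Theory Ser. A*, 150:1–35, 2017.

[Z] J. Zahl. On maximal functions associated to families of curves in the plane. arXiv:2307.05894, 2023.
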